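# What known flat regions are worth in estimating a monotone probability mass function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Grenander estimator, at every sample size, with the estimator that is told the flat regions of a monotone distribution. Its Hellinger risk at sample size $n$ is bounded, up to a universal constant, by the average risk of the informed estimator over the sample sizes $1,\dots,n$, when a term $1/s$ is added to each risk at size $s$. For the best choice of regions this running average gives the exact order of the risk at every decreasing density and, after a lattice correction, at every decreasing mass function. For expected log-likelihood ratios under Poisson sampling the bound holds with the sharp constant one.

## 1 Introduction

In this paper we determine how much is gained, at a fixed sample size, by knowing the flat regions of a monotone distribution. The estimation of a monotone density goes back to Grenander [10], and the discrete problem to Jankowski and Wellner [11]. Birgé [6] bounded the $L_1$ risk of the Grenander estimator by a multiple of the risk of the best histogram. No such bound holds for the Hellinger loss, where a flat region costs a logarithmic factor. The oracle inequalities for quadratic losses therefore charge a logarithm for every piece, see [5, 9] for Gaussian regression, or its cube, see [4] for $\rho$-estimators of a density. These are upper bounds only, and they have the wrong order already for a linear function. Shang [15] recently obtained two-sided bounds at every signal in Gaussian regression, in terms of one-sided windows around each point. We know of no result that expresses the Hellinger risk of the Grenander estimator through the risks of estimators that are given the flat regions.

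Our starting point is the work of Anevski and Pastukhov [2], who introduced the maximum likelihood estimator (MLE) $\hat p^*_n$ with known flat regions. Let $\hat p_n^G$ be the Grenander estimator and $H^2(f,p)=\frac12\sum_i(\sqrt{f_i}-\sqrt{p_i})^2$. For a fixed $p$ with finitely many flat regions, of lengths $w_1,\dots,w_m$, their Lemma 5 compares the limits
$$
8n\,\mathbb EH^2(\hat p_n^*,p)\to m-1,\qquad 8n\,\mathbb EH^2(\hat p_n^G,p)\to\sum_{j=1}^m\sum_{q=1}^{w_j}\frac1q-1 .
$$
These limits do not cover an infinite support, or a sample too small to tell the regions apart.

To describe our results, let $p$ be a non-increasing probability mass function on $\mathbb N_+$, with finite or infinite support, and let $n_i$ be the number of occurrences of $i$ in an i.i.d. sample of size $n$. A *pattern* $w=(w_1,w_2,\dots)$ cuts $\mathbb N_+$ into consecutive *regions* of finite lengths $w_j$. It is *correct* if $p$ is constant on every region. Let $\hat p_n^w$ be the MLE among the non-increasing mass functions that are constant on the regions. It is a weighted isotonic regression [2, Lemma 2], so by [14, Chapter 1] we have $n\hat p^w_{n,i}=\hat\theta_i$, where
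$$
\hat\theta_i=\min_{a\le i}\max_{b\ge i}\frac{n_a+\dots+n_b}{b-a+1}=\max_{b\ge i}\min_{a\le i}\frac{n_a+\dots+n_b}{b-a+1}. \tag{1}
$$
Here $a$ runs over first points and $b$ over last points of regions. Equivalently, one averages the counts within regions and takes the slopes of the least concave majorant (LCM) of their partial sums. The pattern $(1,1,\dots)$ gives $\hat p_n^G$. The maximal flat regions of $p$, followed by single points if the support is finite, give $\hat p^*_n$.

We consider the risks
$$
R_n^w=\frac1n+\mathbb EH^2(\hat p_n^w,p),\qquad R_n^o=\inf_wR_n^w,
$$
and write $R_n^G$ and $R_n^*$ for the two special patterns. The term $1/n$ is needed because $\hat p_n^*=p$ when there is only one flat region. The infimum is over all patterns, so $R_n^o$ is the risk of an oracle who may also declare nearly flat regions to be flat. The symbols $\lesssim$ and $\asymp$ hide universal constants.

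We prove that, for every $p$ and every $n$,
$$
R_n^*\ \lesssim\ R_n^G\ \lesssim\ \frac1n\sum_{s=1}^nR_s^o\ \le\ \frac1n\sum_{s=1}^nR_s^*. \tag{2}
$$
The middle inequality can be reversed when $np_1\le1$, and also for every decreasing density. Thus the cost of not knowing the flat regions is that the risk curve is replaced by its running average.

For a general mass function the reverse inequality needs a correction, since a region cannot be shorter than one point. For a finite set of levels $V\subset(0,\infty)$, let $d(x,V)$ be the distance from $x$ to $V\cup\{0\}$. Define
$$
e_m=\inf_{|V|\le m}\sum_id(\sqrt{p_i},V)^2,\qquad T_s=\min_{m\ge0}\Big\{\frac ms+e_m\Big\},
$$
and let
$$
T_{s,n}=\inf_V\Big\{\frac{|V|}s+\sum_i\min\Big(d(\sqrt{p_i},V)^2,\frac1n\Big)\Big\}
$$
be the version of $T_s$ in which no point costs more than $1/n$. We show that $R_s^o\asymp T_s$, and that $R_n^G$ always has the order of the average of $T_{1,n},\dots,T_{n,n}$.

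The argument is arranged in the following way. In Section 2, Lemmas 1 and 2 relate the running average to a multiscale count of the values of $\sqrt{np}$. Lemma 3 bounds the risks from above, Lemma 4 bounds them from below, and Theorem 1 combines these bounds. In Section 3 we treat densities and determine when the flat regions change the rate. We end with an extension of Kac's formula for the maximum of a random walk, Lemma 5, which gives the sharp constant for likelihood ratios in Theorem 2.

## 2 Proof of the characterisation of the risks

Fix $n$ and put $\theta_i=np_i$, $g_i=\sqrt{\theta_i}$ and $\hat g_i=\hat\theta_i^{1/2}$. Then $2nH^2(\hat p_n^w,p)=\sum_i(\hat g_i-g_i)^2$. Let
$$
\nu(Q)=\#\{i:g_i\in Q\},\qquad \nu(z,r)=\#\{i:|g_i-z|<r\}.
$$
For $0<u\le1$ and $h\in\{1,\infty\}$ define
$$
K_h(u)=\inf_V\Big\{|V|+u\sum_i\min(d(g_i,V),h)^2\Big\},
$$
so that $T_n=K_\infty(1)/n$ and $T_{s,n}=K_1(s/n)/s$. This is a facility location cost. Our first lemma adapts the radii of Mettu and Plaxton [13] and the cost estimate of [3].

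**Lemma 1.** *Let $\rho_i$ be the largest $r\in[0,\min(g_i,h)]$ with $ur^2\nu(g_i,r)\le1$. Then*
$$
\tfrac14\,u\sum_i\rho_i^2\le K_h(u)\le8u\sum_i\rho_i^2 .
$$

**Proof.** Fix $V$. If $d(g_i,V)\ge\rho_i/2$, then $\rho_i^2\le4\min(d(g_i,V),h)^2$. Every other index satisfies $|g_i-v|<\rho_i/2$ for some $v\in V$. For a given $v$ there are finitely many such indices. If $j$ has the largest radius among them, all their values lie at distance less than $\rho_j$ from $g_j$. They therefore contribute at most $u\rho_j^2\nu(g_j,\rho_j)\le1$ to $u\sum_i\rho_i^2$. This proves the lower bound.

For the upper bound, call $i$ active if $\rho_i<\min(g_i,h)/2$. By maximality, the interval $\Delta_i=[g_i-\rho_i,g_i+\rho_i]$ then satisfies $u\rho_i^2\nu(\Delta_i)\ge1$. In particular $\sum_{j:g_j\le3g_i/2}g_j^2\ge1$, so only finitely many indices are active.

Start with $V=\emptyset$, visit the active indices in increasing order of $\rho_i$, and add $g_i$ to $V$ whenever $d(g_i,V)>2\rho_i$. At the end, $\min(d(g_i,V),h)\le2\rho_i$ for all $i$, and the intervals $\Delta_i$ of the selected indices are disjoint.

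If $i$ is selected and $g_j\in\Delta_i$, then $\rho_j\ge\rho_i/2$. Otherwise $j$ is inactive or was visited earlier, so that $\min(d(g_j,V),h)\le2\rho_j<\rho_i<h$ when $i$ is visited. This would give $d(g_i,V)<2\rho_i$, a contradiction. Each selected interval thus contributes at least $1/4$ to $u\sum_j\rho_j^2$, and $|V|\le4u\sum_j\rho_j^2$. $\square$

Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. For $r\in\mathcal D$, an *$r$-cell* is an interval $Q=[x,x+r)$ with $x\in\{r,2r,3r,\dots\}$. Put
$$
y(Q)=\min(r^2\nu(Q),1),\qquad B(r)=\sum_{r\text{-cells }Q}y(Q),\qquad W=\sum_{r\in\mathcal D}B(r).
$$
Note that $W\le\sum_i\sum_{r\le g_i}r^2\le4n/3$ is finite. For $g_i>0$, let $\delta_i$ be the largest $\delta\in\mathcal D$ such that
$$
\delta\le g_i\quad\text{and}\quad\#\{j\ge i:g_j>g_i-\delta\}\le\delta^{-2},
$$
and put $\delta_i=0$ if $g_i=0$. These one-sided radii correspond to the windows in [15]. The next lemma is the source of the running average.

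**Lemma 2.** *We have*
$$
W\asymp\int_0^1K_1(u)\,\frac{du}u\qquad\text{and}\qquad W\lesssim\sum_i\delta_i^2 .
$$

**Proof.** First, for $h=1$ we can write $\rho_i^2=\int_0^12r\,1\{r\le g_i,\ ur^2\nu(g_i,r)\le1\}\,dr$. Lemma 1 and Fubini's theorem give
$$
\int_0^1K_1(u)\frac{du}u\asymp\int_0^1A(r)\frac{dr}r,\qquad A(r)=\sum_{i:g_i\ge r}\min\Big(r^2,\frac1{\nu(g_i,r)}\Big).
$$
Since $A(r')\le4A(r)$ for $r\le r'\le2r$, the last integral has the order of $\sum_{r\in\mathcal D}A(r)$. If $g_i$ lies in the $r$-cell $Q$, then $\nu(g_i,r)\ge\nu(Q)$. Hence $A(r)\le B(r)$.

Second, we bound $B$ in terms of $A$. For an $r$-cell $Q=[x,x+r)$ with $\nu(Q)>0$, put $Q^+=[x-r/2,x+3r/2)$. For a given $r$, any point belongs to at most two of the sets $Q^+$. Start from an $(r/8)$-cell in $Q$ with $\nu$-mass at least $\nu(Q)/8$. Step to an adjacent $(r/8)$-cell whenever one has more than $512$ times the current mass, and make at most four steps. The walk stays in $Q^+$.

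If four steps are made, the four cells entered are distinct and each has mass at least $64\nu(Q)$. Together they contribute at least $4y(Q)$ to $B(r/8)$. If the walk stops earlier, at $Q'$, then $\nu(g_i,r/8)\le1025\,\nu(Q')$ whenever $g_i\in Q'$. These indices contribute at least
$$
\min\big(r^2\nu(Q')/64,\ 1/1025\big)\ge y(Q)/1025
$$
to $A(r/8)$. Consequently
$$
B(r)\le\tfrac12B(r/8)+2050\,A(r/8).
$$
Summing over $r$ and using $W<\infty$ gives $W\le4100\sum_rA(r)$. This proves the first statement.

Third, consider the two $(r/4)$-cells in $[x-r/2,x)$. If both have $y=1$, they contribute at least $2y(Q)$ to $B(r/4)$, and different $Q$ use different cells. Otherwise one of them, $Q'=[x'-r/4,x')$, has $\nu(Q')<16r^{-2}$.

In that case let $\ell=\min(\nu(Q),r^{-2})$, and take the last $\ell$ indices $i$ with $g_i\ge x'$. Their values lie in $Q^+$, because $\ell\le\nu(Q)$. For each of them,
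$$
\#\{j\ge i:g_j>g_i-r/8\}\le\ell+\nu(Q')\le17r^{-2},
$$
so $\delta_i\ge r/8$. Since $y(Q)=r^2\ell$, we obtain
$$
B(r)\le\tfrac12B(r/4)+2r^2\,\#\{i:\delta_i\ge r/8\}.
$$
Summing over $r$ proves the second statement. $\square$

We turn to the estimators. Let $\mathbb P_\alpha$ refer to a sample whose size is Poisson with mean $\alpha n$. The counts are then independent Poisson variables with means $\alpha\theta_i$, and we still define $\hat\theta$ by (1). Adding an observation cannot decrease any $\hat\theta_i$. Moreover, a Poisson variable with mean $n$ is at least $n$, and is at most $n$, with probabilities bounded away from zero. Therefore
$$
\mathbb E\,\phi(\hat\theta)\lesssim\mathbb E_1\phi(\hat\theta) \tag{3}
$$
for every $\phi\ge0$ that is non-decreasing, or non-increasing, in all coordinates.

If $\Pi$ is a unit rate Poisson process, then $\Pi(\gamma^2x)/x$ is a reverse martingale. Doob's inequality and $|\sqrt v-\gamma|\le|v-\gamma^2|/\gamma$ give
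$$
\mathbb E\sup_{x\ge t}\Big(\sqrt{\Pi(\gamma^2x)/x}-\gamma\Big)^2\le\frac4t, \tag{4}
$$
which is trivially true also for $\gamma=0$. Combining (1) with a martingale inequality is a standard device, cf. [17].

**Lemma 3.** *For every correct pattern, $\mathbb E\sum_i(\hat g_i-g_i)^2\lesssim1+W$.*

**Proof.** Indices with $g_i=0$ contribute nothing. Suppose that $g_i$ lies in the $r$-cell $Q$. The set $\{j:g_j\in Q\}=\{a,\dots,b\}$ is a union of regions, so $a$ and $b$ are admissible in (1). Under $\mathbb P_1$, the sums of $x$ counts starting at $a$ are dominated, as a process in $x$, by $\Pi(\theta_ax)$. The sums of $x$ counts ending at $b$ dominate $\Pi(\theta_bx)$. Applying (3) and (4) to $(\hat g_i-g_a)_+^2$ and $(g_b-\hat g_i)_+^2$ gives
$$
\mathbb E(\hat g_i-g_i)^2\lesssim r^2+\frac1{\min(i-a+1,\,b-i+1)} .
$$

Call $i$ deep in $Q$ if this minimum is at least $r^{-2}$. At most $2r^{-2}y(Q)$ of the indices $a,\dots,b$ are not deep. If $i$ is deep in some cell, take the smallest such cell, and let $Q'$ be its half containing $g_i$. Then $i$ is not deep in $Q'$, and $\mathbb E(\hat g_i-g_i)^2\lesssim|Q'|^2$. All such indices together contribute $\lesssim W$.

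Every index with $g_i\ge1$ is deep in its $1$-cell. It remains to treat the set $S$ of indices with $0<g_i<1$ that are not deep in their cell of the form $[r,2r)$. By the count above, $\sum_{i\in S}\theta_i\le8W$. The deep indices of a cell form an interval, and $y(Q)=1$ if there are any. Hence $S$ is a union of at most $1+W$ intervals. Since $(\hat g_i-g_i)^2\le\hat\theta_i+\theta_i$, by (3) it suffices to show that
$$
\mathbb E_1\sum_{i=a}^b\hat\theta_i\le1+2\sum_{i=a}^b\theta_i\qquad\text{for all }a\le b\le\infty. \tag{5}
$$

Let $\tilde n_j$ be the counts averaged within regions, and put $M=\sup_{t\ge a-1}\sum_{j=a}^t(\tilde n_j-2\theta_j)$. By the unweighted min-max formula for $\tilde n$, each $\hat\theta_i$ with $i\ge a$ is at most the corresponding slope of the LCM of $t\mapsto\sum_{j=a}^t\tilde n_j$, $t\ge a-1$. That LCM lies below the concave function $t\mapsto M+2\sum_{j=a}^t\theta_j$. Finally, $\tilde n_j$ is the conditional mean of $n_j$ given the region totals, so Jensen's inequality gives
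$$
\mathbb E_1M\le\mathbb E\sup_{x\ge0}(\Pi(x)-2x)\le1 .
$$
The last bound holds because $e^{\Pi(x)-2x}$ is a supermartingale. This proves (5). $\square$

Pointwise rates for the unrestricted monotone estimator were studied by Cator [8]. We need a lower bound that is also uniform over patterns.

**Lemma 4.** *Let $w$ be correct, $z=g_i$ and $0<\delta\le z$. Assume that either*

*(a) $\nu(z,\delta)\le\delta^{-2}$, or*

*(b) $w=(1,1,\dots)$ and $\#\{j\ge i:g_j>z-\delta\}\le\delta^{-2}$.*

*Then $\delta^2\lesssim\mathbb E(\hat g_i-z)^2+p_i$.*

**Proof.** A right window $J$ is a finite union of consecutive regions beginning with the region of $i$. A left window $L$ is a possibly empty union of consecutive regions ending just before that region. The intervals in (1) are the sets $L\cup J$. For a window $I$ put
$$
\beta(I)=\Big|\Big(\frac1{|I|}\sum_{j\in I}\theta_j\Big)^{1/2}-z\Big|,\qquad\beta(\emptyset)=0 .
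$$
On each side, $\beta$ starts at zero and is non-decreasing in the length. Call $I$ short if $\beta(I)^2|I|\le144$, and long otherwise. Let $t_-$ and $t_+$ be the greatest lengths of short left and right windows. Let $\beta_-$ and $\beta_+$ be the values of $\beta$ at the first long windows, with $\beta_-=\infty$ if no left window is long.

Under (a), if $|I|\ge2\delta^{-2}$, then at least half of the points of $I$ have $|g_j-z|\ge\delta$, and so $\beta(I)\ge\delta/4$. It follows that
$$
t_\pm\le(48/\delta)^2,\qquad\beta_\pm\ge\delta/4. \tag{6}
$$
Under (b) the same argument gives (6) for $t_+$ and $\beta_+$.

We first work under $\mathbb P_\alpha$ with $\frac12\le\alpha\le2$. Put $Y(I)=\alpha^{-1}\sum_{j\in I}n_j$ and $\eta=\delta/48$. The mean of $\theta$ over any long right window is at most $(z-\beta_+)^2$, and over any long left window it is at least $(z+\beta_-)^2$. By (4) and Markov's inequality, each of the statements
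$$
\begin{aligned}
Y(J)&\le(z-\beta_+/2)^2|J|\quad\text{for all long }J,\\
Y(L)&\ge(z+\beta_-/2)^2|L|\quad\text{for all long }L
\end{aligned} \tag{7}
$$
fails with probability at most $32/144<1/4$. Next, let $t\ge1$ and $\sigma=z\sqrt t$. By comparison with $\Pi(\alpha z^2x)$ and Kolmogorov's inequality, each of the statements
$$
\begin{aligned}
Y(J)&\le z^2|J|+3\sigma\quad\text{whenever }|J|\le t,\\
Y(L)&\ge z^2|L|-3\sigma\quad\text{whenever }|L|\le t
\end{aligned} \tag{8}
$$
fails with probability at most $2/9$. If $t\le\eta^{-2}$, we also have $|(z\pm\eta)^2-z^2|\,t\le3\sigma$. We distinguish three cases, which do not depend on $\alpha$.

*Case 1: $z^2t_+<24^2$.* With probability at least $e^{-2\cdot24^2}$, the short right windows contain no observations. Conditioning on this only lowers the counts, so the first line of (7) still has probability at least $3/4$. Taking $L=\emptyset$ in (1) then gives $\hat g_i/\sqrt\alpha\le z-\beta_+/2\le z-\eta$.

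*Case 2: $z^2t_+\ge24^2$ and $t_-<t_+$.* Here $\beta_-\ge\delta/4$ holds under (b) as well, since the first long left window, if there is one, has length $t_-+1\le t_+$. Take $t=t_+$, and let $J$ be the right window of that length. By (7) and (8), with probability at least $1/2$,
$$
Y(L)-(z+\eta)^2|L|\ge-6\sigma\quad\text{for all }L .
$$
Independently of this, $\alpha Y(J)$ is Poisson with mean at least $\alpha(\sigma-12)^2$, where $\sigma\ge24$. Hence the probability that $Y(J)\ge\sigma^2+9\sigma$ is bounded below by a positive universal constant. This is immediate for bounded $\sigma$, and follows from the central limit theorem for large $\sigma$. When both events occur, (1) gives $\hat g_i/\sqrt\alpha\ge z+\eta$.

*Case 3: $z^2t_+\ge24^2$ and $t_-\ge t_+$.* There is a short left window $L$ of length $t\in[t_+,\eta^{-2}]$: take $t=t_-$ under (a), and $t=t_+$ under (b). With probability at least $1/2$,
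$$
Y(J)-(z-\eta)^2|J|\le6\sigma\quad\text{for all }J .
$$
Independently, $\alpha Y(L)$ is Poisson with mean at most $\alpha(\sigma+12)^2$, where $\sigma\ge24$. As before, $Y(L)\le\sigma^2-9\sigma$ with probability bounded below. When both events occur, $\hat g_i/\sqrt\alpha\le z-\eta$.

We have found a universal $c>0$ and a sign $\epsilon$, independent of $\alpha$, such that
$$
\mathbb P_\alpha\big(\epsilon(\hat g_i/\sqrt\alpha-z)\ge\eta\big)\ge c .
$$
To return to a fixed sample size, put $\kappa=2/\sqrt c$. If $n<4\kappa^2$, then $\delta^2\le np_i\lesssim p_i$. Otherwise take $\alpha=1-\epsilon\kappa/\sqrt n$, and draw both samples from one i.i.d. sequence. By Chebyshev's inequality, the Poisson size $n'$ satisfies $\epsilon(n'-n)\le0$ except with probability at most $c/2$. By the monotonicity of (1), the sample of size $n$ therefore satisfies
$$
\epsilon(\hat g_i-z)\ge\sqrt\alpha\,\eta-|\sqrt\alpha-1|z\ge\eta/2-\kappa\sqrt{p_i}
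$$
with probability at least $c/2$. The statement follows. $\square$

The four lemmas together give our main result.

**Theorem 1.** *For every non-increasing probability mass function $p$ and every $n\ge1$,*
$$
R_n^o\asymp T_n,\qquad R_n^G\asymp\frac1n\sum_{s=1}^nT_{s,n},
$$
*and the inequalities (2) hold. If $np_1\le1$, then*
$$
R_n^G\asymp\frac1n\sum_{s=1}^nR_s^o .
$$

**Proof.** First we treat the Grenander estimator. Lemma 3 gives $nR_n^G\lesssim1+W$. Lemma 4(b) with $\delta=\delta_i$, together with Lemma 2, gives the reverse inequality. Also by Lemma 2,
$$
W\asymp\int_0^1K_1(u)\frac{du}u=\int_0^nT_{s,n}\,ds .
$$
On $(0,n]$ the integrand is non-increasing and lies between $1/n$ and $1$. Hence $nR_n^G\asymp1+W\asymp\sum_{s=1}^nT_{s,n}$. Lemma 3 also gives $R_n^*\lesssim R_n^G$.

Second, we bound $R_n^o$ from below. Given any pattern $w$, let $\bar p$ be $p$ averaged within regions. Then $w$ is correct for $\bar p$, and $\hat p_n^w$ has the same law under $p$ and $\bar p$. If $f\ge0$ is constant on the regions, the reverse triangle inequality on each region gives
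$$
\|\sqrt{\bar p}-f\|_2\le\|\sqrt p-f\|_2,\qquad\text{and so}\qquad\|\sqrt p-\sqrt{\bar p}\|_2\le2\|\sqrt p-f\|_2. \tag{9}
$$
Apply Lemma 1 to $\bar p$ with $u=1$ and $h=\infty$, and then Lemma 4(a) with $\delta=\rho_i$. This yields $T_n(\bar p)\lesssim R_n^w(\bar p)$. Using (9) with $f=\sqrt{\hat p_n^w}$, we get
$$
T_n(p)\le2T_n(\bar p)+2\|\sqrt p-\sqrt{\bar p}\|_2^2\lesssim R_n^w(p).
$$

Third, we bound $R_n^o$ from above. Let $\tilde p$ be the empirical mass function averaged within regions. On a level set $I$ of $\hat p_n^w$ with value $\lambda>0$, the partial sums of $\tilde p_i-\lambda$ are non-positive and the total is zero. Summation by parts gives $\sum_I(\tilde p_i-\lambda)\sqrt{\bar p_i}\le0$. Since $\sqrt{\tilde p_i}\le\sqrt\lambda+(\tilde p_i-\lambda)/(2\sqrt\lambda)$, and $\tilde p$ vanishes where $\hat p_n^w$ does, it follows that $H(\hat p_n^w,\bar p)\le H(\tilde p,\bar p)$.

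Let $q_j$ and $\hat q_j$ be the true and empirical masses of the regions. As in the usual histogram bound [7],
$$
2\,\mathbb EH^2(\hat p_n^w,\bar p)\le\sum_j\mathbb E\big(\sqrt{\hat q_j}-\sqrt{q_j}\big)^2\le\sum_j\min(1/n,2q_j). \tag{10}
$$
Now fix $V$, and let $f_i$ be the point of $V\cup\{0\}$ nearest to $\sqrt{p_i}$, with ties rounded down. Let $w$ consist of the positive level sets of $f$, followed by single points. The right side of (10) is then at most $|V|/n+2\|\sqrt p-f\|_2^2$. With (9) this proves $R_n^o\lesssim T_n$.

Finally, $T_{s,n}\le T_s\asymp R_s^o\le R_s^*$, and $T_{s,n}=T_s$ when $np_1\le1$. This gives the remaining statements. $\square$

## 3 Comparison of the estimators

We begin with the continuous case, where no lattice correction is needed. For a non-increasing density $f$ on $(0,\infty)$, a pattern is a partition into bounded intervals $(t_{j-1},t_j]$ with $t_j\to\infty$. We define $R_n^G$, $R_n^o$, $e_m$ and $T_s$ as before, with integrals in place of sums. Note that $e_0=1$ and $e_m\downarrow0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the decrements of the greatest convex minorant of $(e_m)$, so that $\mu_j$ measures the gain from a $j$-th flat region.

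**Corollary 1.** *For every non-increasing density and every $n\ge1$,*
$$
R_n^o\asymp\frac1n\sum_j\min(1,n\mu_j),\qquad R_n^G\asymp\frac1n\sum_{s=1}^nR_s^o\asymp\frac1n\sum_j\log(1+n\mu_j).
$$

**Proof.** Let $p^\varepsilon_i$ be the mass of $((i-1)\varepsilon,i\varepsilon]$, and let $f^\varepsilon$ be the corresponding step density. As $\varepsilon\to0$, we have $np_1^\varepsilon\to0$ and $H(f^\varepsilon,f)\to0$. Since $\sqrt{T_s}$ is a Lipschitz function of $\sqrt f\in L_2$, we get $T_s(p^\varepsilon)=T_s(f^\varepsilon)\to T_s(f)$.

Round the observations, and the end points of any fixed pattern, up to multiples of $\varepsilon$. Almost surely, the finitely many points that determine each LCM converge. The slopes then converge almost everywhere, and in $L_1$ by Scheffé's lemma. By bounded convergence the discrete risks tend to the continuous ones.

Theorem 1 therefore gives $R_n^G\asymp n^{-1}\sum_{s\le n}T_s$ and $R_n^o\gtrsim T_n$. It also gives $R_n^o\lesssim T_n$, because $R_n^o(f)\le2R_n^o(p^\varepsilon)+2H^2(f^\varepsilon,f)$.

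Replacing $(e_m)$ by its convex minorant does not change $T_s$, so $T_s=\sum_j\min(1/s,\mu_j)$. It remains to note that $\sum_{s\le n}T_s\asymp\int_0^nT_s\,ds$ and $\int_0^n\min(1/s,\mu)\,ds\asymp\log(1+n\mu)$. $\square$

**Corollary 2.** *For every non-increasing mass function or density,*
$$
R_n^G\lesssim\min_{1\le m\le n}\Big\{e_m+\frac mn\log\frac{en}m\Big\},
$$
*and, for $0<a<1$,*
$$
\sup_nn^aR_n^o\ \lesssim\ \sup_nn^aR_n^G\ \lesssim\ \frac1{1-a}\sup_nn^aR_n^o .
$$

**Proof.** For the first statement, average the inequality $T_s\le e_m+\min(1,m/s)$ over $s\le n$. For the second, use $R_n^o\lesssim R_n^G\lesssim n^{-1}\sum_{s\le n}R_s^o$ and $\sum_{s\le n}s^{-a}\le n^{1-a}/(1-a)$. $\square$

The first bound has one logarithm where [4, Theorem 1] has three, although that theorem also allows an unknown left end point and a misspecified model. The second shows that the Grenander estimator attains a rate $n^{-a}$, $a<1$, at exactly the same distributions as the oracle.

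**Example.** Suppose that the values $p'_j$ on the flat regions satisfy $p'_{j+1}\le p'_j/4$, and put $q_j=w_jp'_j$. Then
$$
nR_n^*\asymp\sum_j\min(1,nq_j),\qquad nR_n^G\asymp\sum_j\log\big(1+\min(w_j,nq_j)\big).
$$
To see this, put $z_j=(np'_j)^{1/2}$. The first formula follows from (10) and from Lemma 4(a) with $\delta=\min(z_j/2,w_j^{-1/2})$. The second follows because a cell contains at most one $z_j$, so that $W=\sum_j\sum_{r\in\mathcal D,\,r\le z_j}\min(r^2w_j,1)$.

These are finite sample forms of the limits in [2], and they hold for infinite supports too. For $w_j=2^j$ and $q_j=2^{-j}$, the two risks have the orders $n^{-1}\log n$ and $n^{-1}\log^2n$. For $w_j=4^j$ and $q_j\propto j^{-2}$, both have the order $n^{-1/2}$, although the flat regions are longer.

**Note.** The first inequality in (2) is false with the constant one. For $n=1$ and $p=(0.98,0.01,0.01)$, the estimators differ only when the observation is $2$. Then $\hat p_1^G=(\frac12,\frac12,0)$ is closer to $p$ than $\hat p_1^*=(\frac13,\frac13,\frac13)$. Reversals of this kind for Gaussian least squares are studied in [1].

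For likelihood ratios, in contrast, both comparisons hold with the constant one. Kac's formula [12] states that a random walk with integrable i.i.d. steps satisfies $\mathbb E\max_{0\le t\le k}S_t=\sum_{\ell=1}^k\mathbb E(S_\ell)_+/\ell$. Related identities give the exact risk of isotonic regression on a single flat region [16]. We extend the formula to an inequality for several regions. The removal of a first or last step in the proof is borrowed from the classical argument for one region.

**Lemma 5.** *Cut $\{1,\dots,k\}$ into consecutive regions, and let $\xi_1,\dots,\xi_k$ be integrable, with a joint law invariant under permutations within regions. For $\Gamma\subset\{1,\dots,k\}$ let*
$$
M(\Gamma)=\max_{0\le t\le k}\sum_{i\in\Gamma,\,i\le t}\xi_i ,
$$
*and let $M^*(\Gamma)$ be the same maximum over $t=0$ and the last points of regions. Let $\Gamma_u$ retain each index with probability $u$, independently of the other indices and of $\xi$. Then*
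$$
\mathbb EM(\{1,\dots,k\})\le\int_0^1\mathbb EM^*(\Gamma_u)\,\frac{du}u .
$$

**Proof.** We have $M(\emptyset)=0$ and
$$
\frac d{du}\mathbb EM(\Gamma_u)=\frac1u\,\mathbb E\sum_{i\in\Gamma_u}\big[M(\Gamma_u)-M(\Gamma_u\setminus\{i\})\big].
$$
It is thus enough to show that $\sum_{i\in\Gamma}\mathbb E[M(\Gamma)-M(\Gamma\setminus\{i\})]\le\mathbb EM^*(\Gamma)$ for each fixed $\Gamma$. After discarding the other indices we may assume that $\Gamma=\{1,\dots,k\}$. Write $S_t$ for the partial sums, $M=M(\Gamma)$ and $M_i=M(\Gamma\setminus\{i\})$.

For a region $\{a+1,\dots,b\}$, let $\chi$ be the indicator of the event $\max_{t\ge b}S_t>\max_{t\le a}S_t$. Permutations within this region do not change $\chi$. Hence neither $\mathbb E[M_i\chi]$ nor $\mathbb E[M_i(1-\chi)]$ depends on the choice of $i$ in the region.

If $\chi=1$, the maximum is attained at some $t>a$, so $M-M_{a+1}\le\xi_{a+1}$. If $\chi=0$, it is attained at some $t<b$, so $M-M_b\le0$. Therefore
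$$
\sum_{i=a+1}^b\mathbb E[M-M_i]\le(b-a)\,\mathbb E[\xi_{a+1}\chi]=\mathbb E[(S_b-S_a)\chi].
$$
The indicators $\chi$ are non-increasing from one region to the next. The sum of $(S_b-S_a)\chi$ over all regions is thus zero or a partial sum ending at the last point of a region. It is at most $M^*(\Gamma)$. $\square$

Let $p$ have support $\{1,\dots,k\}$, and let the sample size be Poisson with mean $s$. For a correct pattern, with $\hat\theta$ given by (1), the expected log-likelihood ratio is
$$
\Lambda^w(s)=\mathbb E\sum_{i=1}^k\Big(n_i\log\frac{\hat\theta_i}{sp_i}-\hat\theta_i+sp_i\Big).
$$

**Theorem 2.** *For every non-increasing $p$ with finite support and every $n>0$,*
$$
\frac{\Lambda^*(n)}n\le\frac{\Lambda^G(n)}n\le\frac1n\int_0^n\frac{\Lambda^*(s)}s\,ds .
$$
*For each $n$, the constant one in the second inequality is the best possible.*

**Proof.** Put $\Phi(x)=x\log x$. Since $\hat\theta$ equals the mean count on each of its level sets, $\Lambda^w(s)=\mathbb E\sum_i\Phi(\hat\theta_i)-\sum_i\Phi(sp_i)$. We use the representation
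$$
\Phi(x)=x-1+\int_0^\infty\big[(x-\lambda)_+-(x-\lambda)1\{\lambda<1\}\big]\frac{d\lambda}\lambda ,
$$
whose integrand is non-negative. The linear terms cancel, because $\mathbb E\sum_i\hat\theta_i=s$. By the LCM characterisation, $\sum_i(\hat\theta_i-\lambda)_+=\max_t\sum_{i\le t}(n_i-\lambda)$, where $t$ runs over zero and the last points of regions. Thus $\Lambda^w(s)=\int_0^\infty D^w(s,\lambda)\,d\lambda/\lambda$, with
$$
D^w(s,\lambda)=\mathbb E\max_t\sum_{i\le t}(n_i-\lambda)-\sum_i(sp_i-\lambda)_+\ge0 .
$$
Clearly $D^*\le D^G$, which proves the first inequality.

For the second, generate the counts from a Poisson process on $(0,k]$ with intensity $np_{\lceil x\rceil}$. Cut $(0,k]$ into intervals of length $1/\ell$, and let the variables $\xi$ be their counts minus $\lambda/\ell$. This refinement can only increase the unrestricted maximum. Apply Lemma 5 with the flat regions of $p$.

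As $\ell\to\infty$, the length retained in the $j$-th region converges in mean to $uw_j$. Hence $\mathbb EM^*(\Gamma_u)$ tends to the first term of $D^*(un,u\lambda)$. Since $0\le\mathbb EM^*(\Gamma_u)\le un$, dominated convergence applies. The second term of $D^w$ is homogeneous of degree one in $(s,\lambda)$, so
$$
D^G(n,\lambda)\le\int_0^1D^*(un,u\lambda)\,\frac{du}u .
$$
Integration against $d\lambda/\lambda$ proves the second inequality.

Finally, let $p$ be uniform on $\{1,\dots,k\}$. Then $\Lambda^*(s)=\mathbb E\Phi(\Pi(s))-\Phi(s)$ does not depend on $k$, and $\Lambda^*(s)/s$ is positive, continuous and integrable on $(0,n]$. Kac's formula gives $D^G(n,\lambda)=\sum_{\ell\le k}D^*(n\ell/k,\lambda\ell/k)/\ell$, and therefore
$$
\Lambda^G(n)=\sum_{\ell=1}^k\frac{\Lambda^*(n\ell/k)}\ell .
$$
By Fatou's lemma and the inequality just proved, these Riemann sums tend to $\int_0^n\Lambda^*(s)\,ds/s$ as $k\to\infty$. $\square$
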